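\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tb}{\bar{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{K-FAC Divides the Condition Number by the Width:\\
Approximate Natural Gradient in Deep Networks\\ with More Samples than Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural gradient descent (NGD) is often implemented with Kronecker-factored approximate curvature (K-FAC). In infinitely wide networks, K-FAC is isotropic in function space and as fast as exact NGD. However, it saves computation only when the number of samples $N$ exceeds the width $M$, and the existing explanation breaks down at that point. We analyze damped K-FAC in deep random networks for $M\ll N\ll M^2$, that is, almost down to the smallest width that permits interpolation. The inputs follow a mixture of $K$ distributions with effective dimension $k$, which may be any positive power of $M$. After at most $K$ outliers are removed, the condition number of K-FAC is at most about $1+N/(Mk)$. For a single component and $N\ll Mk$, K-FAC is isotropic up to one outlier. Matching lower bounds show that K-FAC reduces the condition number $\kappa$ of gradient descent to $1+\kappa/M$, up to subpolynomial factors. This law holds for networks with biases, and for Tanh networks without biases on Gaussian inputs. We also prove convergence of the nonlinear training dynamics: in the whole range with a large output multiplier, and at a sublinear width without one. As a by-product, the neural tangent kernel is bounded below at width $N^{1/2+\varepsilon}$ even when the input dimension is far below the width.
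\end{abstract}

\section{Introduction}

Natural gradient descent (NGD) preconditions the gradient by the inverse of the Fisher information matrix (FIM) \cite{amari}. Its best-known approximation, K-FAC, replaces the block of each layer by a Kronecker product of two small matrices \cite{heskes,mg}. Karakida and Osawa \cite{ko} explained why this can preserve the speed of NGD. When the width $M$ tends to infinity with the sample size $N$ fixed, the matrix that drives the K-FAC dynamics in function space becomes a multiple of the identity. They called this the \emph{isotropic condition}, and named the effect of finite width as a direction for future work.

Finite width is essential to the purpose of K-FAC. The argument of \cite{ko} inverts the $N\times N$ Gram matrices of the forward and backward signals, so it requires $M\geq N$. In that regime an exact NGD step, computed through an $N\times N$ linear system, costs no more than a gradient evaluation up to a constant. The approximation pays off when $N\gg M$. Both Gram matrices are then highly singular, although the network has about $M^2$ parameters and may still fit the data. Does K-FAC match exact NGD there? If it does not, how much does it gain over gradient descent (GD)?

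We answer these questions for smooth networks of any fixed depth $L\geq3$ throughout $M\ll N\ll M^2$. The answer depends on the effective dimension $k$ of the inputs, which equals $\tr\Sigma/\|\Sigma\|$ for a Gaussian with covariance $\Sigma$. Up to one outlier, the isotropic condition survives until $N\approx Mk$. When $k$ is of order $M$, this is the interpolation threshold. The condition numbers are as follows, up to subpolynomial factors (Theorem \ref{thm:law}).
\begin{center}
\begin{tabular}{lccc}
\hline
 & GD & K-FAC & exact NGD\\ \hline
any smooth activation, with biases & $N$ & $N/M$ & $1$\\
Tanh, no biases, centered Gaussian inputs & $N/k$ & $1+N/(Mk)$ & $1$\\ \hline
\end{tabular}
\end{center}
In both rows, \emph{K-FAC divides the condition number of GD by the width}, until it reaches that of exact NGD. In the first row, the excess over $1+N/(Mk)$ comes from a bounded number of outliers, which a short cycle of learning rates removes.

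\section{Related work}

Zhang et al.\ \cite{zmg} proved fast convergence of NGD and K-FAC for the first layer of a shallow network whose width is of order at least $N^4$. Related analyses of exact or sketched second-order methods also use widths above $N$ or the infinite-width limit \cite{cai,brand,arbel,riedl}. The analysis in \cite{ko} covers deep networks at fixed $N$, and Ishikawa and Karakida \cite{ik} derived the scaling of K-FAC that allows feature learning at infinite width. Benzing \cite{benzing} observed that K-FAC and exact NGD can behave quite differently in practice. We know of no earlier convergence rate for K-FAC in deep nonlinear networks with $M\ll N$.

For GD, the smallest eigenvalue of the neural tangent kernel (NTK) \cite{jacot} has been bounded with a nearly minimal number of parameters by Montanari and Zhong \cite{mz} for two layers and by Bombari et al.\ \cite{bam} for deep networks. The latter work is technically the closest to ours. We follow it in treating a layer's gradient as a product of two concentrated vectors. It assumes that no layer is much wider than the preceding one, so the input dimension must be at least about $\sqrt N$. Bounds for arbitrary input dimension require a layer of width at least $N$ \cite{kmm}. Corollary \ref{col:ntk} needs neither restriction.

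It is well known that nonzero means of the signals create outliers in the curvature \cite{lecun,kaa}. We show that K-FAC retains an outlier even though it whitens both signals. Our Gram matrix estimate adapts the decoupling argument for independent columns in \cite{vershynin}. The output multiplier in Section \ref{sec:train} comes from \cite{cob}, and the training results of \cite{mz,bam} also rely on a large output scale.

\section{Preliminaries}

\subsection{Networks and data}

We consider fully connected networks with $L\geq3$ layers and a scalar output $f=u_L$:
\begin{equation}
h_0=\sqrt M(\sigma_wx,\sigma_b),\qquad u_l=\frac{W_lh_{l-1}}{\sqrt M},\qquad h_l=(\sigma_w\phi(u_l),\sigma_b\sqrt M).
\end{equation}
Here $x\in\mathbb R^{M_0}$, $u_l\in\mathbb R^M$ for $l<L$, $\sigma_w>0$ and $\sigma_b\geq0$. The last column of $W_l$ holds the biases. All entries of $\theta=(W_l)$ are initialized independently from $\mathcal N(0,1)$. This is the NTK parameterization. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_1\geq\lambda_2\geq\cdots$ for eigenvalues, and $\kappa$ for the condition number. Positive constants $c,C$ depend only on the fixed quantities in the model and the assumptions.

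\medskip\noindent
{\bf Assumption 1.} {\it The activation $\phi$ is $C^2$ and not affine, and $\phi'$ and $\phi''$ are bounded.}

\medskip\noindent
{\bf Assumption 2.} {\it The inputs $x_1,\dots,x_N$ are i.i.d.\ from $\mu=\sum_{s=1}^K\pi_s\mu_s$, with $K$ fixed, $\pi_s\geq c$ and $M_0\leq CM$. Each component satisfies $\E_s\|x\|^2\leq C$, $\tr\Cov_s(x)\geq c$, and the Poincar\'e inequality}
\begin{equation}
\Var_s(F)\leq k^{-1}\,\E_s\|\nabla F\|^2\quad\text{\it for all locally Lipschitz }F. \label{eq:poincare}
\end{equation}

Here $\|\nabla F\|$ is the local Lipschitz constant. We call $k$ the effective dimension. Necessarily $k\leq CM$. The unit sphere has $k=M_0-1$. A Gaussian with $\tr\Sigma=1$ has $k=1/\|\Sigma\|$, so a spectrum proportional to $j^{-\beta}$ with $0\le\beta<1$ has $k$ of order $M_0^{1-\beta}$. Any $k^{-1/2}$-Lipschitz image of a standard Gaussian satisfies (\ref{eq:poincare}). The input covariance may be singular.

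\subsection{K-FAC in function space}

Let $g_l=\sqrt M\,\partial f/\partial u_l$, so that $\nabla_{W_l}f=g_lh_{l-1}^\top/M$. K-FAC uses the block diagonal matrix $G$ with blocks
\begin{equation}
G_l=\frac{(B_l+\rho I)\otimes(A_{l-1}+\rho I)}{M^2},\quad
A_l=\frac1N\sum_nh_l(x_n)h_l(x_n)^\top,\quad B_l=\frac1N\sum_ng_l(x_n)g_l(x_n)^\top .
\end{equation}
In the hidden layers both factors have mean eigenvalue of order one, so $\rho$ is a relative damping. We treat the output layer as in \cite{mg}; the convention of \cite{ko} multiplies its learning rate by $N$. With $J$ the Jacobian on the training samples, the update for the mean squared error is
\begin{equation}
\theta_{t+1}=\theta_t-\eta\,G_t^{-1}J_t^\top(f_t-y)/N. \label{eq:update}
\end{equation}
To first order, a step multiplies the residual by $I-\eta\Tb$, whereas a GD step multiplies it by $I-\eta\Theta$. Here
\begin{equation}
\Tb=JG^{-1}J^\top/N,\qquad \Theta=JJ^\top/N,
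\end{equation}
and we evaluate both at initialization. The isotropic condition is $\Tb=\alpha I$. The best constant learning rate gives $\|I-\eta\Tb\|=(\kappa(\Tb)-1)/(\kappa(\Tb)+1)$.

\medskip\noindent
{\bf Assumption 3.} {\it For a fixed $\nu\in(0,1/3]$ and a sufficiently small constant $\varepsilon_0>0$,}
\[
M^{1+\nu}\leq N\leq M^{2-\nu},\qquad k\geq M^\nu,\qquad M^{-\varepsilon_0}\leq\rho\leq1 .
\]

Assumptions 1--3 are in force throughout. An event holds with high probability (w.h.p.) if, for every $D$, its probability over the inputs and weights is at least $1-M^{-D}$ for large $M$. We write $X\prec Y$ if there is a $C$ such that, for every $\varepsilon>0$, $X\leq M^\varepsilon\rho^{-C}Y$ w.h.p. We write $X\approx Y$ if $X\prec Y$ and $Y\prec X$. The constant $\varepsilon_0$ is chosen so that the finitely many powers of $1/\rho$ hidden in our proofs are at most $M^{\nu/100}$. For fixed or subpolynomially vanishing damping, the notation hides only subpolynomial factors.

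\subsection{Overview of our analysis}

If $H_l$ has rows $h_l(x_n)$, put $P^A_l=H_l(H_l^\top H_l+\rho NI)^{-1}H_l^\top$, and define $P^B_l$ from $g_l$ in the same way. Then
\[
\Tb=N\sum_lP^B_l\odot P^A_{l-1},
\]
where $\odot$ is the Hadamard product. In the regime of \cite{ko}, the hidden-layer matrices $P^A_l$ and $P^B_l$ are identities. In ours they have rank at most $M+1\ll N$, so isotropy has to come from their product.

We view $N\Tb$ as the Gram matrix of the vectors $b\otimes a$, where $a$ and $b$ are the whitened forward and backward signals. Three facts determine its spectrum.
\begin{enumerate}
\item The second moment of $b\otimes a$ has order $M^2$ eigenvalues bounded away from zero, even when $k\ll M$. This controls the bottom of the spectrum.
\item A derivative of $b\otimes a$ with respect to $x$ acts on one factor at a time, and the other factor is white. Hence (\ref{eq:poincare}) bounds the covariance of $b\otimes a$ by $M/k$, where a product of two separate bounds would give $(M/k)^2$.
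\item K-FAC does not remove the correlation between $a$ and $b$. This produces the outliers and the matching lower bounds.
\end{enumerate}

\section{Kronecker-factored Fisher information at finite width}

We speak of the \emph{symmetric case} when $K=1$, $\mu$ is invariant under $x\mapsto-x$, $\phi$ is odd and $\sigma_b=0$. Set $K_0=0$ in this case and $K_0=K$ otherwise.

\begin{thm}\label{thm:spec}
W.h.p., $cM^2/N\leq\lambda_N(\Tb)\leq CM^2/N$. Moreover,
\begin{equation}
\frac{\lambda_{K_0+1}(\Tb)}{\lambda_N(\Tb)}\prec1+\frac N{Mk},\qquad \kappa(\Tb)\prec\frac NM .
\end{equation}
\end{thm}

The proof is in Sections A and B of the Supplementary Materials. The exponent $2$ in Assumption 3 cannot be raised, because $\Tb$ has rank $O(M^2)$. The theorem has a consequence that does not involve K-FAC.

\begin{col}\label{col:ntk}
For $k\geq M^\nu$ and any $N\leq M^{2-\nu}$, w.h.p.\ $\lambda_N(JJ^\top)\geq c$.
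\end{col}

The diagonal entries of $JJ^\top$ are $O(1)$, so this bound has the optimal order.

\subsection{Isotropic condition}

Let $s(n)$ be the component from which $x_n$ was drawn.

\begin{thm}\label{thm:iso}
Suppose $N\leq M^{1-\nu}k$. There are numbers $\alpha_s$, independent of the training samples and w.h.p.\ in $[cM^2/N,\,CM^2/N]$, and a positive semidefinite matrix $\Lambda$ of rank at most $K_0$, such that
\begin{equation}
\big\|\Tb-\diag(\alpha_{s(n)})-\Lambda\big\|\prec\frac{M^2}N\left(\sqrt{\frac N{Mk}}+\sqrt{\frac MN}\right).
\end{equation}
In particular, $\Tb=\alpha(I+o(1))$ in spectral norm in the symmetric case, with $\alpha=\alpha_1$.
\end{thm}

Thus a Hadamard product of matrices of rank about $M$ can act as the identity on nearly $M^2$ samples. In contrast to \cite{zmg,ko}, we need neither $M_0\geq N$ nor a Forster transformation of the inputs.

\subsection{Comparison with gradient descent}

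Both upper bounds in Theorem \ref{thm:spec} are attained.

\begin{thm}\label{thm:law}
(a) If $\sigma_b>0$, then $\kappa(\Theta)\approx N$ and $\kappa(\Tb)\approx N/M$.

(b) In the symmetric case, let $\phi=\tanh$ and $\|\Cov(x)\|\geq c/k$. Then $\kappa(\Theta)\approx N/k$ and $\kappa(\Tb)\approx1+N/(Mk)$.

In both cases,
\begin{equation}
\kappa(\Tb)\approx1+\kappa(\Theta)/M .
\end{equation}
\end{thm}

The proof is in Section C. Part (b) includes centered Gaussian inputs with $k=1/\|\Sigma\|$. For them, the threshold $N\approx Mk$ in Theorem \ref{thm:iso} is sharp at every effective dimension. Part (a) shows that $\Lambda$ cannot be dropped. With biases, the learning rate $1/\alpha$ suggested by the infinite-width theory is too large by a factor of about $N/M$, and the linearized dynamics are unstable.

\section{Training dynamics}\label{sec:train}

\subsection{Convergence down to the minimal width}

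Consider the model $\gamma(f_\theta-f_{\theta_0})$ with metric $\gamma^2G$. Training it on $y$ is the same as running (\ref{eq:update}) with the target $f_0+y/\gamma$. The factors are recomputed at every step.

\begin{thm}\label{thm:train}
Fix $j\in\{0,\dots,K\}$, and use the learning rates $1/\lambda_1(\Tb),\dots,1/\lambda_{j+1}(\Tb)$ cyclically. There is a constant $C_0$ such that w.h.p., for all $y$ and all $\gamma>M^{C_0}\|y\|$, each cycle multiplies the norm of the residual by at most
\[
1-\lambda_N(\Tb)/\lambda_{j+1}(\Tb)+M^{-3}.
\]
\end{thm}

With $j=K_0$, the number of iterations needed for relative error $\delta$ is $\prec(1+N/(Mk))\log(e/\delta)$. If $K=1$ and $N\leq M^{1-\nu}k$, then Theorem \ref{thm:iso} and Weyl's inequality show that two steps shrink the residual by a power of $M$. One step suffices in the symmetric case.

\subsection{Convergence without an output multiplier}

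In a narrower range we can train $f$ itself. Here the factors are computed once, at initialization, and then kept.

\begin{thm}\label{thm:std}
In the symmetric case, suppose $N/M\leq\min(\sqrt k,M^{1/24})$. Run (\ref{eq:update}) with $G_t=G_0$ and $\eta=1/\alpha$. There is $\epsilon\prec\sqrt{M/N}$ such that w.h.p., for all $y\in[-1,1]^N$ and all $t$,
\[
\|f_{t+1}-y\|\leq\epsilon\,\|f_t-y\| .
\]
\end{thm}

This permits the sublinear width $M=N^{24/25}$. We have not optimized the exponent. Both training theorems are proved in Section D.

\subsection{Points of difference from exact NGD}

\noindent{\bf Computational cost:}
For $N\geq M$, a K-FAC step costs $O(NM^2)$, as does a gradient evaluation. A direct exact NGD step costs order $N^3$. Take the setting of Theorem \ref{thm:law}(b) with $k$ of order $M$ and $M=N^{1/2+\varepsilon}$. Up to factors $N^{O(\varepsilon)}$, fitting the data to a fixed accuracy costs $N^2$ with K-FAC, $N^{5/2}$ with constant-step GD for the worst labels, and $N^3$ with exact NGD.

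\medskip\noindent{\bf Prediction on test samples:}
Equal training speed does not mean equal predictions. In the symmetric case, the linearized K-FAC solution satisfies
\begin{equation}
\E_{x'\sim\mu}\big(f_\infty(x')-f_0(x')\big)^2\prec\frac N{Mk}\cdot\frac{\|y-f_0\|^2}N \label{eq:test}
\end{equation}
(Section B). In the isotropic range $M\ll N\ll Mk$, it therefore fits the training labels while leaving test predictions almost unchanged.

\section{Conclusion and future directions}

We analyzed K-FAC in the regime where it is cheaper than exact NGD. Its isotropy persists, up to an outlier, until the sample size reaches the product of the width and the effective dimension. In the two settings where we have matching bounds, its gain over GD is a factor of the width.

Several questions remain open. Our damping may vanish polynomially, but $\rho=0$ would require lower bounds on the backward factors of the inner layers. We have not treated ReLU, several outputs, or inputs of bounded effective dimension. It would be especially interesting to remove the output multiplier at the minimal width, and to learn whether the law $1+\kappa/M$ persists under feature learning.

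\newpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\part*{Supplementary Materials}

\section{Whitened gradients: General formulation}

We use three standard tools. First, apply (\ref{eq:poincare}) to $|F|^{p/2}$ and use H\"older's inequality. For $p\geq4$ this gives $\|F\|_{L^p}^2\leq\|F\|_{L^{p/2}}^2+\frac{p^2}{4k}\|\nabla F\|_{L^p}^2$. By induction, for each power of two $p\geq2$,
\begin{equation}
\|F-\E_sF\|_{L^p(\mu_s)}\leq C_p\,k^{-1/2}\|\nabla F\|_{L^p(\mu_s)}. \label{eq:lp}
\end{equation}
By Markov's inequality, a bound $\prec$ on every fixed conditional $L^p$ norm implies the same bound on the variable.

The other tools are the matrix Chernoff and Bernstein inequalities \cite{tropp}, applied after truncation. Let $v_1,\dots,v_N$ be conditionally independent vectors of dimension at most $M^C$. Then
\begin{equation}
\max_n\|v_n\|^2\prec r,\quad\Big\|\sum_n\E v_nv_n^\top\Big\|\prec r'\quad\Longrightarrow\quad\Big\|\sum_nv_nv_n^\top\Big\|\prec r+r'. \label{eq:chernoff}
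\end{equation}
If they are identically distributed, $\E vv^\top\preceq I$, and every $L^p$ norm of $\|v\|^2$ is $\prec M$, then
\begin{equation}
\Big\|\frac1N\sum_nv_nv_n^\top-\E vv^\top\Big\|\prec\sqrt{M/N}. \label{eq:bernstein}
\end{equation}

W.h.p., $\|W_l\|\leq C\sqrt M$ for all $l$. On this event $u_l$ and $h_l$ are $C\sqrt M$-Lipschitz in $x$, and
\[
\|h_l(x)\|\leq C\sqrt M(1+\|x\|),\qquad \|g_l(x)\|\leq C\sqrt M .
\]

\subsection{Dimension of the features}

\begin{lem}\label{lem:dim}
Fix a component $\mu_s$. Let $e(x)$ be a $C$-Lipschitz vector with $\E_s\|e\|^2\leq C$ and $\tr\Cov_s(e)\geq c$. Let $p_1,\dots,p_m$, with $m\leq M$, be orthonormal in $L^2(\mu_s)$, and suppose that $m/2\leq\|p(x)\|^2\leq2m$ with probability at least $3/4$. Let $w_1,\dots,w_M$ be independent standard Gaussian vectors. Consider either of the following cases:

(i) $\psi=\phi$, $m=1$, $p_1=1$ and $o_i=1$;

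(ii) $\psi=\phi'$, and the $o_i$ are independent standard Gaussians, independent of the $w_i$.

\noindent Then w.h.p.\ the Gram matrix in $L^2(\mu_s)$ of the $Mm$ functions $o_i\psi(w_i\cdot e)p_j$ has at least $cMm$ eigenvalues above $c$.
\end{lem}

\begin{proof}
Choose a unit vector $v$ whose span contains $\E_se$, and write $e=tv+\xi$ with $\xi\perp v$. Then $\E_s\xi=0$. By (\ref{eq:poincare}), $\E_s\|\xi\|^2\geq c-C/k$ and $\Var_s\|\xi\|\leq C/k$. Hence there is a set $\Omega$ with $\mu_s(\Omega)\geq1/2$ on which
\[
\|e\|\leq C,\qquad\|\xi\|\geq c,\qquad m/2\leq\|p\|^2\leq2m .
\]
Restricting functions to $\Omega$, or applying any orthogonal projection to them, decreases their Gram matrix. We therefore work in $L^2(\Omega,\mu_s)$.

Let $\mathcal K$ be the operator with kernel
\[
\E_w[\psi(w\cdot e(x))\psi(w\cdot e(x'))]\;p(x)\cdot p(x')/m .
\]
Its trace is at most $C$. Put $\hat\xi=\xi/\|\xi\|$ and $q=\lceil4/\nu\rceil$. For fixed $\zeta=w\cdot v$, expand $\psi(t\zeta+\|\xi\|\,w\cdot\hat\xi)$ in Hermite polynomials of $w\cdot\hat\xi$. Terms of different degrees are uncorrelated, also at different inputs. Thus $\mathcal K\succeq\mathcal K_q$, where $\mathcal K_q$ retains only the degrees at least $q$.

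Normalized Hermite polynomials of degree $j$ have correlation $(\hat\xi(x)\cdot\hat\xi(x'))^j$. Therefore
\[
|\mathcal K_q(x,x')|\leq C|\hat\xi(x)\cdot\hat\xi(x')|^q .
\]
For fixed $x'$, the function $\xi(x)\cdot\hat\xi(x')$ is centered and $C$-Lipschitz. So (\ref{eq:lp}) bounds the Hilbert--Schmidt norm of $\mathcal K_q$ by $Ck^{-q/2}\leq CM^{-2}$.

By Assumption 1, $\psi$ is not a polynomial. The mean square of its Hermite tail is therefore a positive continuous function of $(t,\|\xi\|)$ for $\|\xi\|>0$. By compactness, $\mathcal K_q(x,x)\geq c$ on $\Omega$, and hence $\tr\mathcal K_q\geq c$.

Let $\Pi$ project onto the top $Mm$ eigenfunctions of $\mathcal K$, and let $\mathcal K'=(I-\Pi)\mathcal K$. Then
\[
\|\mathcal K'\|\leq\frac C{Mm},\qquad\tr\mathcal K'\geq\tr\mathcal K_q-\tr\Pi\mathcal K_q\geq c-\frac{C\sqrt{Mm}}{M^2}\geq\frac c2 .
\]
Let $\Gamma$ be the Gram matrix of the functions after applying $I-\Pi$, with $m\times m$ blocks $\Gamma_{ii'}$. We have $\E\tr\Gamma=Mm\tr\mathcal K'\geq cMm$. For $i\neq i'$, independence gives
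\[
\E\|\Gamma_{ii'}\|_F^2=m^2\tr(\mathcal K'^2)\leq Cm/M .
\]
Also $\E\|\Gamma_{ii}\|_F^2\leq Cm$. In case (i) this is a Gaussian fourth moment bound, and in case (ii) it follows from $\Gamma_{ii}\preceq o_i^2\|\phi'\|_\infty^2I$. Thus $\E\tr(\Gamma^2+\Gamma)\leq CMm$.

For $F=\tr\Gamma(\Gamma+I)^{-1}$, the Cauchy--Schwarz inequality gives
\[
\E F\geq\frac{(\E\tr\Gamma)^2}{\E\tr(\Gamma^2+\Gamma)}\geq c_1Mm .
\]
By interlacing, resampling one pair $(w_i,o_i)$ changes $F$ by at most $m$. McDiarmid's inequality gives $F\geq c_1Mm/2$ with probability at least $1-e^{-c_1^2M/2}$. In that event, at least $c_1Mm/4$ eigenvalues of $\Gamma$ exceed $c_1/4$.
\end{proof}

\begin{lem}\label{lem:feat}
W.h.p., the following hold for every component $s$.

(i) For $1\leq l<L$, the matrix $\E_sh_lh_l^\top$ has at least $cM$ eigenvalues above $c$.

(ii) The second moment of $g_{L-1}\otimes h_{L-2}$ under $\mu_s$ has at least $cM^2$ eigenvalues above $c$.

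\noindent Moreover, for $x\sim\mu$, w.h.p.\ $c\sqrt M\leq\|h_l(x)\|\leq C\sqrt M$ for $0\leq l<L$.
\end{lem}

\begin{proof}
Condition on the earlier layers and apply Lemma \ref{lem:dim}(i) to $e=h_{l-1}/\sqrt M$. Its hypotheses hold for $l=1$ by Assumption 2. A covariance differs from a second moment by rank one, so (i) gives $\tr\Cov_s(h_l)\geq cM$. This continues the induction. The bounds on $\|h_l(x)\|$ follow from (\ref{eq:lp}).

For (ii), note that $L-2\geq1$. Take $m=\lfloor cM\rfloor$ eigenvectors of $\E_sh_{L-2}h_{L-2}^\top$ with eigenvalues above $c$, and let the $p_j$ be the corresponding normalized coordinates of $h_{L-2}$. Then $p=Uh_{L-2}$ with $\|U\|\leq C$. We have $\E_s\|p\|^2=m$ and $\Var_s\|p\|\leq CM/k=o(m)$. Since $g_{L-1,i}=\sigma_wW_{L,i}\phi'(u_{L-1,i})$, Lemma \ref{lem:dim}(ii) applies to $g_{L-1}\otimes p$. This is the image of $g_{L-1}\otimes h_{L-2}$ under a linear map of bounded norm, which proves (ii).
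\end{proof}

\subsection{Regularity of the backward signals}

For $l<L$, write $g_l=\phi'(u_l)\odot\tau_l$, where $\tau_l$ consists of the first $M$ entries of $\sigma_wW_{l+1}^\top g_{l+1}/\sqrt M$. Put $T(x)=1+\max_l\|\tau_l(x)\|_\infty$. Differentiating this recursion, starting from the constant $g_L=\sqrt M$, gives
\begin{equation}
\|\partial g_l/\partial x\|\leq C\sqrt M\,T(x). \label{eq:dg}
\end{equation}

\begin{lem}\label{lem:T}
For $x\sim\mu$ we have $T(x)\prec1$. For fixed $\varepsilon,D>0$, w.h.p.\ over the weights, $\mu(T>M^\varepsilon)\leq M^{-D}$ and $\sup T\leq C\sqrt M$.
\end{lem}

\begin{proof}
Put $W=W_{l+1}$ and $\hat h=h_l(x)/\|h_l(x)\|$. Condition on $x$, on the other layers, and on $W\hat h$. This determines $g_{l+1}$ and leaves $W(I-\hat h\hat h^\top)$ Gaussian. In the decomposition
\[
W^\top g_{l+1}=\hat h\,(W\hat h)^\top g_{l+1}+(I-\hat h\hat h^\top)W^\top g_{l+1},
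\]
the second term has centered Gaussian entries of variance at most $\|g_{l+1}\|^2\leq CM$. By Lemma \ref{lem:feat}, entry $i\leq M$ of the first term is at most $C\sqrt M|\phi(u_{l,i})|$ w.h.p. Given the earlier layers, $u_{l,i}$ is centered Gaussian, and its variance is w.h.p.\ at most $C$. Hence $T(x)\leq M^\varepsilon$ w.h.p. The bound on $\mu(T>M^\varepsilon)$ follows from Fubini's theorem and Markov's inequality. Finally, $\|\tau_l\|\leq C\sqrt M$ for all $x$.
\end{proof}

\subsection{Whitening}

Define the population factors $A_l^\circ=\E_\mu h_lh_l^\top$ and $B_l^\circ=\E_\mu g_lg_l^\top$. Their traces are at most $CM$. Set
\[
a_l=(A_l^\circ+\rho I)^{-1/2}h_l,\qquad b_l=(B_l^\circ+\rho I)^{-1/2}g_l,\qquad Y(x)=\bigoplus_{l=1}^Lb_l\otimes a_{l-1}.
\]
The second moments of $a_l$ and $b_l$ are at most $I$ under $\mu$, and at most $I/\pi_s$ under $\mu_s$. By (\ref{eq:bernstein}), there is $\delta\prec\sqrt{M/N}$ with
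\begin{equation}
(1-\delta)(A_l^\circ+\rho I)\preceq A_l+\rho I\preceq(1+\delta)(A_l^\circ+\rho I), \label{eq:emp}
\end{equation}
and likewise for $B_l$. Let $\mathbf Y$ have rows $Y(x_n)$. These rows are independent given the weights, and
\begin{equation}
N\Tb=\mathbf YQ\mathbf Y^\top\quad\text{with }Q\text{ positive definite and }\|Q-I\|\prec\sqrt{M/N}. \label{eq:Q}
\end{equation}

\begin{lem}\label{lem:Y}
For each component $s$ and $x\sim\mu_s$:

(i) $\|Y\|\prec M$, and $|F(Y)-\E_sF(Y)|\prec M/\sqrt k$ for any $1$-Lipschitz $F$ independent of $x$;

(ii) $\|\Cov_s(Y)\|\prec M/k$, and $\|\E_sY\|^2\leq CM$;

(iii) w.h.p., $\E_sYY^\top$ has trace at most $CM^2$ and at least $cM^2$ eigenvalues above $c$.

\noindent In the symmetric case, $\E_\mu Y=0$.
\end{lem}

\begin{proof}
(i) By (\ref{eq:dg}) and Lemma \ref{lem:T}, the norms of $a_l$, $b_l$ and their Jacobians are $\prec\sqrt M$ in every $L^p$. Hence those of $Y$ and $\partial Y/\partial x$ are $\prec M$. Apply (\ref{eq:lp}).

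(ii) Let $V=(V_l)$ have unit Frobenius norm. The gradient in $x$ of $\langle V,Y\rangle=\sum_lb_l^\top V_la_{l-1}$ has norm at most
\[
C\sqrt{M/\rho}\;T(x)\sum_l\big(\|V_la_{l-1}\|+\|V_l^\top b_l\|\big).
\]
Whitening gives $\E_s\|V_la_{l-1}\|^2\leq1/\pi_s$ and $\E_s\|V_l^\top b_l\|^2\leq1/\pi_s$. By Lemma \ref{lem:T} and the Cauchy--Schwarz inequality, the set $\{T>M^\varepsilon\}$ contributes negligibly, uniformly in $V$. Now (\ref{eq:poincare}) gives the covariance bound. For the mean, $\E_sb_la_{l-1}^\top$ has rank at most $M$ and norm at most $1/\pi_s$.

(iii) By (\ref{eq:poincare}), the variances of $\|a_{l-1}\|^2$ and $\|b_l\|^2$ are $\prec M^2/k$. Thus
\[
\E_s\|Y\|^2=\sum_l\E_s\|a_{l-1}\|^2\,\E_s\|b_l\|^2+o(M^2)\leq CM^2 .
\]
By Lemma \ref{lem:feat}(ii), the second moment of $g_{L-1}\otimes h_{L-2}$ is at least $c_1$ on a subspace of dimension $c_1M^2$. The matrix $(B^\circ_{L-1}+\rho I)\otimes(A^\circ_{L-2}+\rho I)$ has trace at most $CM^2$, so it is at most $2C/c_1$ on a subspace of codimension at most $c_1M^2/2$. On the intersection, the ratio of the two quadratic forms is at least $c_1^2/(2C)$. The min-max principle proves (iii).

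In the symmetric case $h_l$ is odd in $x$ and $g_l$ is even, so $Y$ is odd.
\end{proof}

\subsection{Gram matrices}

\begin{lem}\label{lem:gram}
Let $\Pi$ be an orthogonal projection determined by the weights, whose range contains every $\E_sY$. Put $Z=(I-\Pi)Y$, and let $\mathbf Z$ have rows $Z(x_n)$. Suppose $\|\Cov_s(Z)\|\prec\lambda$ for all $s$. Then $\|\mathbf Z\|^2\prec N\lambda+M^2$. If $N\lambda\leq M^2$, the off-diagonal part of $\mathbf Z\mathbf Z^\top$ has norm
\[
\prec M\sqrt{N\lambda}+M^2/\sqrt k .
\]
\end{lem}

\begin{proof}
Condition on the weights and the components $s(n)$. The rows are then independent and centered, and the first claim follows from (\ref{eq:chernoff}).

Now let $N\lambda\leq M^2$. Fix a subset $S$ of the samples, and condition also on the rows $U=\mathbf Z_{S^c}$. We have $\|U\|\prec M$ and $\|U\|_F^2\prec NM^2$. The vectors $v_n=UZ(x_n)$, $n\in S$, are independent, with
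\[
\|\E v_nv_n^\top\|\prec\lambda M^2,\qquad\E\|v_n\|^2\prec\lambda NM^2 .
\]
Since $\|v_n\|$ is a $\|U\|$-Lipschitz function of $Y(x_n)$, Lemma \ref{lem:Y}(i) gives $\|v_n\|\prec M\sqrt{N\lambda}+M^2/\sqrt k$. By (\ref{eq:chernoff}), $\|\mathbf Z_S\mathbf Z_{S^c}^\top\|$ satisfies the same bound, with a failure probability that is uniform in $S$.

Let $P_S$ be the coordinate projection onto $S$. The off-diagonal part equals four times the average of $P_S\mathbf Z\mathbf Z^\top P_{S^c}$ over all subsets $S$. By Markov's inequality, w.h.p.\ the bound fails for a fraction at most $M^{-2}$ of the subsets. For those we use $\|\mathbf Z\|^2\prec M^2$.
\end{proof}

\section{Spectrum of K-FAC}

\subsection{Proof of Theorem \ref{thm:spec} and Corollary \ref{col:ntk}}

By (\ref{eq:Q}), the eigenvalues of $N\Tb$ and $\mathbf Y\mathbf Y^\top$ agree up to factors $1+o(1)$.

\medskip\noindent{\bf (i) Smallest eigenvalue.}
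Put $\lambda=M^{2-\nu/2}/N$. Let $\Pi$ project onto the span of the means $\E_sY$ and of the eigenvectors of $\E_\mu YY^\top$ with eigenvalues above $\lambda$. Its rank is at most $K+CNM^{\nu/2}=o(M^2)$, and $\Cov_s(Z)\preceq(\lambda/\pi_s)I$.

Lemma \ref{lem:Y}(iii) gives $\E_s\|Z\|^2\geq cM^2$. By Lemma \ref{lem:Y}(i), all diagonal entries of $\mathbf Z\mathbf Z^\top$ are at least $cM^2/2$ w.h.p. By Lemma \ref{lem:gram}, the off-diagonal part has norm $\prec M^{2-\nu/4}$. Therefore
\[
\mathbf Y\mathbf Y^\top\succeq\mathbf Z\mathbf Z^\top\succeq\tfrac c4M^2I .
\]
Conversely, $\lambda_N(\mathbf Y\mathbf Y^\top)\leq\|Y(x_1)\|^2\leq CM^2$ w.h.p.

\medskip\noindent{\bf (ii) Largest eigenvalues.}
Now let $\Pi$ project onto the span of the means only. Its rank is at most $K_0$. Lemmas \ref{lem:Y}(ii) and \ref{lem:gram} give
\[
\lambda_{K_0+1}(\mathbf Y\mathbf Y^\top)\leq\|\mathbf Z\|^2\prec NM/k+M^2 .
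\]
Also $\|\E_\mu YY^\top\|\prec M$, so (\ref{eq:chernoff}) gives $\|\mathbf Y\|^2\prec NM$. This proves the theorem.

For the corollary, take $\rho=1$. Then $G\succeq M^{-2}I$, and so $JJ^\top\succeq M^{-2}N\Tb\succeq cI$. If $N<M^{1+\nu}$, add independent samples and pass to a principal submatrix. \qed

\subsection{Proof of Theorem \ref{thm:iso} and Eq.\ (\ref{eq:test})}

Let $\Pi$ project onto the span of the means, and set $\alpha_s=\E_s\|Y\|^2/N$. Lemma \ref{lem:Y} gives the bounds on $\alpha_s$. It also gives
\[
\big|\|Y(x_n)\|^2-N\alpha_{s(n)}\big|\prec M^2/\sqrt k,\qquad\|\Pi Y(x_n)\|^2\prec M+M^2/k .
\]
Apply Lemma \ref{lem:gram} with $\lambda=M/k$. Since $k\leq CM$ and $M\leq N$, we obtain
\begin{equation}
\|\mathbf Z\mathbf Z^\top-N\diag(\alpha_{s(n)})\|\prec M^2\sqrt{N/(Mk)}. \label{eq:ZZ}
\end{equation}

We must insert $Q$ without multiplying its error by the size of the outliers. Let $\Pi'$ be the orthogonal projection onto $Q^{1/2}\,\mathrm{range}(\Pi)$, and define
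\[
N\Lambda=\mathbf YQ^{1/2}\Pi'Q^{1/2}\mathbf Y^\top .
\]
This matrix is positive semidefinite and has rank at most $K_0$. For every $r\in\mathbb R^N$,
\[
N\,r^\top(\Tb-\Lambda)r=\min_{w\in\mathrm{range}(\Pi)}(\mathbf Y^\top r-w)^\top Q(\mathbf Y^\top r-w).
\]
The right side lies between $(1-\|Q-I\|)\|\mathbf Z^\top r\|^2$ and $(1+\|Q-I\|)\|\mathbf Z^\top r\|^2$. Together with (\ref{eq:Q}) and (\ref{eq:ZZ}), this proves the theorem. \qed

\medskip
In the linearized model, $f_\infty(x')-f_0(x')=Y(x')^\top w$ with $w=Q\mathbf Y^\top(N\Tb)^{-1}(y-f_0)$. Theorem \ref{thm:spec} gives $\|w\|\leq C\|y-f_0\|/M$. In the symmetric case $\|\E_\mu YY^\top\|\prec M/k$, and (\ref{eq:test}) follows.

\section{Matching bounds (Proof of Theorem \ref{thm:law})}

\subsection{A direction whose curvature K-FAC underestimates}

We work in layer $L-1$. Write $A=A_{L-2}$, $B=B_{L-1}$ and $e_n=h_{L-2}(x_n)/\sqrt M$. Let $w_i$ be the rows of $W_{L-1}$, and let $o_i=W_{L,i}$.

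Let $\Pi$ be the spectral projection of $A^\circ_{L-2}$ onto the eigenvalues at most $C_1$. Its kernel has dimension at most $CM/C_1$. For a large constant $C_1$, Lemma \ref{lem:feat}(i) gives $\E_s\|\Pi h_{L-2}\|^2\geq cM$. By (\ref{eq:lp}) and (\ref{eq:emp}), w.h.p.
\begin{equation}
\min_n\|\Pi e_n\|^2\geq c,\qquad\|\Pi(A+\rho I)\Pi\|\leq C. \label{eq:good}
\end{equation}

\begin{lem}\label{lem:test}
Let a unit vector $v$ and a $C^1$ function $\chi$, with $|\chi(0)|\leq C$ and $|\chi'|\leq C$, be determined by the inputs and $W_1,\dots,W_{L-2}$. Put $\omega_n=\E_w[\chi(w\cdot v)\phi''(w\cdot e_n)]$ for a standard Gaussian $w$. Then
\[
\frac MN\sum_n\omega_n^2\prec\lambda_1(\Tb).
\]
\end{lem}

\begin{proof}
Let $V$ have rows $o_i\chi(w_i\cdot v)\,\Pi w_i/\sqrt M$. Then $V=V\Pi$ and $\|V\|\prec1$. Put $X_n=g_{L-1}(x_n)^\top Vh_{L-2}(x_n)$. The Rayleigh quotient of the FIM relative to $G$ in the direction $V$ gives
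\[
\frac1N\sum_nX_n^2\leq\lambda_1(\Tb)\,\tr\big[V^\top(B+\rho I)V(A+\rho I)\big]\prec M\lambda_1(\Tb).
\]
Here we used (\ref{eq:good}) and $\tr B\leq CM$.

On the other hand,
\[
X_n=\sigma_w\sum_io_i^2\,\chi(w_i\cdot v)\,\phi'(w_i\cdot e_n)\,(w_i\cdot\Pi e_n).
\]
Given the inputs and the earlier layers, the summands are i.i.d.\ with bounded moments of every order. So $X_n$ differs from its conditional mean by $\prec\sqrt M$. By Gaussian integration by parts, this mean is
\[
\sigma_wM\Big(\|\Pi e_n\|^2\omega_n+(v\cdot\Pi e_n)\,\E_w[\chi'(w\cdot v)\phi'(w\cdot e_n)]\Big).
\]
By (\ref{eq:good}), $\frac1N\sum_n(v\cdot\Pi e_n)^2\leq C/M$. Hence
\[
\frac{M^2}N\sum_n\omega_n^2\prec M\lambda_1(\Tb)+M .
\]
Finally, $\lambda_1(\Tb)\geq1$ w.h.p.\ by Theorem \ref{thm:spec}.
\end{proof}

We already know that $\lambda_N(\Tb)\approx M^2/N$ and $\lambda_N(\Theta)\approx1/N$. The output layer gives $\lambda_1(\Theta)\geq\lambda_1(A_{L-1})/M$. It remains to find the largest eigenvalues. Below, $z$ and $\zeta$ are independent standard Gaussians.

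\subsection{Networks with biases}

The bias coordinate gives $\sigma_b^2\leq\lambda_1(\Theta)\leq\tr\Theta\leq C$ w.h.p. Thus $\kappa(\Theta)\approx N$.

Let $v$ be the bias coordinate, and write $e_n=(e_n',\sigma_b)$. W.h.p., at least $cN$ samples belong to the first component. By Lemma \ref{lem:feat}(i) and (\ref{eq:lp}), they all satisfy $\|e_n'\|=r+o(1)$, for some $r\in[c,C]$ determined by the earlier layers. Define
\[
\chi_r(\zeta)=\E_z\phi''(\sigma_b\zeta+rz).
\]
For $r\geq c$, this function is bounded and has bounded derivatives in $\zeta$ and $r$. It is not identically zero, because $\phi''\not\equiv0$ and Gaussian convolution is injective on bounded continuous functions. By compactness, $\E_\zeta\chi_r(\zeta)^2\geq c$.

With $\chi=\chi_r$, these samples have $\omega_n=\E_\zeta[\chi_r(\zeta)\chi_{\|e_n'\|}(\zeta)]\geq c/2$. Lemma \ref{lem:test} gives $M\prec\lambda_1(\Tb)$, which matches Theorem \ref{thm:spec}.

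\subsection{Tanh networks without biases}

We first show that $M/k\prec\lambda_1(A_l)$ for $0\leq l<L$. Taking traces in Lemma \ref{lem:feat} gives $\lambda_1(A_l)\geq c$. For $l=0$, the claim then follows from (\ref{eq:emp}) and $\|\Cov(x)\|\geq c/k$.

For the induction step, let $v$ be a top unit eigenvector of $A_{l-1}$, and put $\tilde e_n=h_{l-1}(x_n)/\sqrt M$. Concentration over the rows of $W_l$ and Gaussian integration by parts give
\[
\Big|(W_lv)\cdot\phi(W_l\tilde e_n)-M(v\cdot\tilde e_n)\,\E_z\phi'(\|\tilde e_n\|z)\Big|\prec\sqrt M .
\]
The expectation is at least $c$. The mean square over $n$ of the first term is at most $CM\lambda_1(A_l)$, and that of the second is at least $cM\lambda_1(A_{l-1})$. Hence $\lambda_1(A_{l-1})\prec\lambda_1(A_l)$, as required.

It follows that $1/k\prec\lambda_1(\Theta)$. Conversely, $\nabla_\theta f$ is odd in $x$. By (\ref{eq:dg}) and Lemma \ref{lem:T}, it and its Jacobian in $x$ have norms $\prec1$ in every $L^p$. So (\ref{eq:poincare}) and (\ref{eq:chernoff}) give $\lambda_1(\Theta)\prec1/k+1/N$. Thus $\kappa(\Theta)\approx N/k$.

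For K-FAC, take $\chi(\zeta)=\zeta$, and let $v$ be a top unit eigenvector of $A_{L-2}$. Then
\[
\omega_n=\frac{v\cdot e_n}{\|e_n\|}\,\E_z\big[z\,\phi''(\|e_n\|z)\big].
\]
We have $u\tanh''(u)<0$ for $u\neq0$, and $\|e_n\|\in[c,C]$. Therefore $|\omega_n|\geq c|v\cdot e_n|$. Lemma \ref{lem:test} gives
\[
M/k\prec\lambda_1(A_{L-2})\prec\lambda_1(\Tb).
\]
Since $\kappa(\Tb)\geq1$, we obtain $1+N/(Mk)\prec\kappa(\Tb)$. Theorem \ref{thm:spec} with $K_0=0$ gives the reverse bound. \qed

\section{Convergence of training}

\subsection{Proof of Theorem \ref{thm:train}}

Let $\lambda_i=\lambda_i(\Tb)$ and $\Phi=\prod_{i\leq j+1}(I-\Tb/\lambda_i)$. This matrix annihilates the top $j+1$ eigenvectors. On the others, every factor lies in $[0,1]$. Hence w.h.p.
\[
\|\Phi\|\leq1-\lambda_N/\lambda_{j+1}\leq1-M^{-2},
\]
and all learning rates are bounded.

On the unit ball around $\theta_0$, the matrices $J$ and $G^{-1}$ have norms and Lipschitz constants polynomial in $M$, w.h.p. This follows from the bounds on the inputs, the weights, $\phi'$ and $\phi''$, and from $G\succeq\rho^2M^{-2}I$.

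Put $r=f-f_0-y/\gamma$. Apply the mean value formula at each of the $j+1$ steps of a cycle. We obtain a constant $C$ with the following property. If a cycle starts at $(\theta,r)$ with $\|\theta-\theta_0\|+M^C\|r\|\leq1$, then it moves the parameters by at most $M^C\|r\|$, and its final residual $r^+$ satisfies
\begin{equation}
\|r^+-\Phi r\|\leq M^C\big(\|\theta-\theta_0\|+\|r\|\big)\|r\|. \label{eq:cycle}
\end{equation}
Take $C_0=2C+6$, so that $\|r_0\|\leq M^{-2C-6}$. Suppose that all earlier cycles contracted as claimed. Their factors are at most $1-M^{-2}/2$, so $\|\theta-\theta_0\|\leq2M^{C+2}\|r_0\|$. The right side of (\ref{eq:cycle}) is then at most $3M^{-4}\|r\|\leq M^{-3}\|r\|$. This completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:std}}

Put $R=N/M$ and $r_t=f_t-y$. Since $M^\nu\leq R\leq\sqrt k$, Theorem \ref{thm:iso} applies and gives $\|\Tb/\alpha-I\|\prec R^{-1/2}$. The initial outputs are conditionally Gaussian with bounded variance, so $\|r_0\|_\infty\prec1$. All bounds below are uniform in $y$ and in the parameters under consideration.

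In this subsection we whiten with the \emph{empirical} factors at initialization. Denote the resulting signals by $a_{l,n}(\theta)$ and $b_{l,n}(\theta)$, and mark their initial values with a superscript $0$. The matrices with rows $a^0_{l,n}$, or with rows $b^0_{l,n}$, have norm at most $\sqrt N$. Introduce coordinates $\Delta=(\Delta_l)$ by
\[
W_l-W_l^0=M(B_l+\rho I)^{-1/2}\Delta_l(A_{l-1}+\rho I)^{-1/2}.
\]
In these coordinates the Jacobian $\hat J$ has rows $\bigoplus_lb_{l,n}\otimes a_{l-1,n}$. We have $\hat J_0\hat J_0^\top=N\Tb$, and a step equals $-\hat J_t^\top r_t/(N\alpha)$. For a large constant $C_2$, consider the convex set
\[
\mathcal D=\Big\{\Delta:\ M\max_l\|\Delta_l\|\leq\sqrt MR^{-3/2},\quad M\|\Delta\|_F\leq C_2\|r_0\|\Big\}.
\]

\noindent{\bf (i) The Jacobian changes little on $\mathcal D$.}
On $\mathcal D$ we still have $\|W_l\|\leq C\sqrt M$. We use the identities
\begin{align*}
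\sqrt M(u_l-u_l^0)&=(W_l-W_l^0)h^0_{l-1}+W_l(h_{l-1}-h^0_{l-1}),\\
g_l-g_l^0&=(\phi'(u_l)-\phi'(u_l^0))\odot\tau_l^0+\phi'(u_l)\odot(\tau_l-\tau_l^0),
\end{align*}
together with the analogue of the first identity for $\tau_l$. Let $d_n$ be the largest change in norm, over all layers, of the whitened signals of sample $n$; that is, the maximum of $\|a_{l,n}-a^0_{l,n}\|$ and $\|b_{l,n}-b^0_{l,n}\|$. Induction over the layers and Lemma \ref{lem:T} give
\[
d_n\prec\sqrt M\sum_l\big(\|\Delta_la^0_{l-1,n}\|+\|\Delta_l^\top b^0_{l,n}\|\big).
\]
Consequently,
\[
\max_nd_n\prec\sqrt MR^{-3/2},\qquad\sum_nd_n^2\prec MN\|\Delta\|_F^2\prec N^2/M .
\]

Split the change of $b\otimes a$ into two linear terms and one quadratic term. For the linear terms, use Schur's bound $\|P\odot P'\|\leq\|P\|\max_nP'_{nn}$ for positive semidefinite matrices. For the quadratic term, use the Frobenius norm. We get
\[
\|\hat J-\hat J_0\|\leq C\max_nd_n\Big(\sqrt N+\Big(\sum_nd_n^2\Big)^{1/2}\Big)\prec MR^{-1/2}.
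\]
Recall that $N\alpha$ is of order $M^2$. By the mean value formula, any step with both endpoints in $\mathcal D$ satisfies $\|r_{t+1}\|\leq\epsilon\|r_t\|$, with $\epsilon\prec R^{-1/2}$.

\medskip\noindent{\bf (ii) The iterates remain in $\mathcal D$.}
Let $s_t$ be $M$ times the largest spectral norm of a layer's step at time $t$. For a step that starts in $\mathcal D$, both $s_t$ and $M$ times the Frobenius norm of the step are at most $C\|r_t\|$.

On $\mathcal D$, the matrices of whitened signals have norms $\prec N/\sqrt M$, and their rows have norms $\prec\sqrt M$. The first fact gives $s_t\prec R^2\|r_t\|_\infty$. The second gives $\|r_{t+1}-r_t\|_\infty\prec s_t$ whenever the step also ends in $\mathcal D$.

Suppose that the iterates up to time $t$ lie in $\mathcal D$. The bounds on $\|r\|_\infty$ give $s_{t'}\prec R^{2t'+2}\leq R^{10}$ for $t'\leq\min(t,4)$. The contraction in (i) controls the later steps. Since $R\leq M^{1/24}$,
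\[
\sum_{t'\leq t}s_{t'}\prec R^{10}+R^{-5/2}\sqrt N\leq2\sqrt MR^{-2}.
\]
This is smaller than the first radius of $\mathcal D$ by a power of $M$. The Frobenius norms of the steps, multiplied by $M$, sum to at most $2C\|r_0\|\leq C_2\|r_0\|$. Thus iterate $t+1$ also lies in $\mathcal D$, and the contraction holds at every step. \qed

\end{document}
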